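\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Bx}{\mathcal B}

\title{The Least Feedback Gain for Boundary Stabilization\\ of Reaction--Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the gain of a stabilizing Dirichlet boundary feedback can be for a linear reaction--diffusion partial differential equation (PDE) with a constant reaction coefficient $q_c$. The gain is the least $L$ such that $|u|\le L\|z\|_{L^2}$. For the one-dimensional equation with one control, and for the heat equation on a smooth bounded domain controlled on the whole boundary, we identify a finite threshold $L_\star$ given by a resolvent formula. For every $L>L_\star$, a single linear time-varying state feedback of gain $L$ yields faster than exponential decay for all $q_c$. For $L<L_\star$, no control law stabilizes the plant once $q_c$ is large. In one dimension, a static ReLU network reading finitely many modes achieves any prescribed decay rate $\delta$, for any prescribed $q_c$, with any gain above a second explicit constant that depends only on the diffusion. For unit diffusion on the unit interval, $1.43<L_\star<1.44$, and networks of gain $1.6$ suffice. For that equation, the least gain of a static modal feedback that is linear, continuously differentiable, or certified by a quadratic Lyapunov function has exact order $\sqrt{q_c+\delta}$ as $q_c+\delta\to\infty$. A bounded gain forces an overshoot exponential in $q_c+\delta$, and we do not bound the size or the Lipschitz constant of the networks.
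\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item One bounded time-varying state feedback stabilizes every constant reaction term
\item The critical gain is computed exactly from the resolvent
\item In one dimension, static ReLU networks also need only a bounded gain
\item For unit diffusion, quadratic certificates force a gain of order $\sqrt{q_c+\delta}$
\end{itemize}

\section{Introduction}

Boundary feedback can stabilize a reaction--diffusion PDE at any exponential rate $\delta$, however large the reaction coefficient $q_c$ is. Backstepping \citep{krstic} and modal decomposition \citep{corontrelat} both provide explicit laws, but their gains grow rapidly with $\alpha=q_c+\delta$. The norm of the backstepping kernel is exponential in $\sqrt\alpha$. Estimates of the form $Ce^{C\sqrt\alpha}$, which bound both the feedback and the overshoot, underlie the finite-time stabilization results of \citet{coronnguyen} for boundary control and of \citet{xiang} for internal control. Recent quantitative designs are given in \citet{xxz1,xxz2}.

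Neural networks (NNs) offer a much larger class of feedback laws. In stability-constrained imitation learning, an NN is trained together with a quadratic Lyapunov function \citep{yin}. \citet{biazetto} extend this method to Dirichlet boundary control, with a network that reads finitely many Sturm--Liouville modes. The input acts on the $n$-th mode through a coefficient $\beta_n$ of order $\sqrt{\lambda_n}$, where $\lambda_n$ is the eigenvalue. They treat this growth as spillover, to be absorbed by a stability margin. Their feasibility theorem assumes a gain bound that is uniform in the truncation order, for a fixed plant and rate. Two questions remain. How large must the gain really be? And can a nonlinear policy stabilize this linear plant with less gain than a linear one?

This paper answers both questions. The starting point is that the gap $\lambda_{n+1}-\lambda_n$ is also of order $\sqrt{\lambda_n}$. The growth of $\beta_n$ is therefore exactly what allows a bounded gain to carry the state across every spectral gap, into the modes that decay by themselves.

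There are three contributions. First, we determine the critical gain $L_\star$ among all control laws, in one and in several space dimensions (Theorem~\ref{thm:threshold}). Above $L_\star$, one linear time-varying state feedback works for every $q_c$ and every rate. Second, in one dimension, we remove the dependence on time. A static ReLU network achieves any prescribed $\alpha$ with any gain above a constant $L_s\ge L_\star$ that does not depend on $\alpha$ (Theorem~\ref{thm:static}). Third, for unit diffusion, we prove that the least gain of linear, smooth, or quadratically certified modal feedback has order $\sqrt\alpha$ (Theorem~\ref{thm:linear}). Thus exponential gains are unnecessary even for linear feedback. On the other hand, the certified policies of \citet{biazetto} need unboundedly more gain than general networks.

Several ideas come from earlier work. \citet{ekz} produce superexponential decay by a bounded periodic perturbation that exchanges adjacent modes. Their perturbation is distributed and has infinite rank, and they require bounded spectral gaps. Here the gaps may be unbounded and, in one dimension, there is a single boundary input. Our lower bound uses an indefinite quadratic form, as in the cone conditions of inertial manifold theory \citep{miklavcic}. Steering along a curve of equilibria is the quasi-static method of \citet{corontrelat}, which we apply on projective space in the spirit of \citet{colonius}. The mode-by-mode induction for static feedback is a form of forwarding \citep{mazenc}.

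The results concern the gain only. Unlike the exponential estimates above, they give no useful upper bound on the overshoot; see Remark~\ref{rem:price}.

Section~\ref{sec:prelim} introduces the modal setting, and Section~\ref{sec:problem} defines the plants and the thresholds. Sections~\ref{sec:threshold}, \ref{sec:static} and \ref{sec:linear} prove the three theorems. Section~\ref{sec:results} evaluates the constants for unit diffusion, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on Modal Systems}\label{sec:prelim}

Let $\mathcal H$ and $\mathcal U$ be real Hilbert spaces, with norms $\|\cdot\|$ and $|\cdot|$. We also write $|\cdot|$ for Euclidean norms. Let $\A$ be a positive self-adjoint operator on $\mathcal H$, with an orthonormal basis of eigenvectors $\Phi_n$ and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Given vectors $\beta_n\in\mathcal U$, consider
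\begin{equation}\label{eq:modes}
\dot z_n=(q_c-\lambda_n)z_n+\langle\beta_n,u\rangle,\qquad z_n=\langle z,\Phi_n\rangle,\quad n\ge1 .
\end{equation}

\begin{assumption}\label{ass}
Let $\mathcal Du=\sum_n\lambda_n^{-1}\langle\beta_n,u\rangle\Phi_n$.
\begin{enumerate}
\item[(a)] The operator $\A^\vartheta\mathcal D:\mathcal U\to\mathcal H$ is bounded for some $\vartheta\in(0,1)$.
\item[(b)] The vectors $\beta_n$ associated with any one eigenvalue are linearly independent.
\end{enumerate}
\end{assumption}

Inputs are measurable and locally bounded, and solutions are mild solutions in $C([0,\infty);\mathcal H)$. Well-posedness and two elementary estimates are collected in Lemma~\ref{lem:wp} of the Appendix.

For real $\sigma$ outside the spectrum, define the bounded operator $R(\sigma)$ and the number $g(\sigma)$ by
\begin{equation}\label{eq:g}
R(\sigma)u=\sum_{n\ge1}\frac{\langle\beta_n,u\rangle}{\lambda_n-\sigma}\,\Phi_n,\qquad g(\sigma)=\|R(\sigma)\|^{-1},
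\end{equation}
and set $g(\lambda_n)=0$. For $q_c=0$, the pair $e^{-\sigma t}(R(\sigma)u,u)$ solves \eqref{eq:modes}. Hence $g(\sigma)$ is the least gain that sustains a separated solution with decay rate $\sigma$.

\section{Problem Statement}\label{sec:problem}

\subsection{The Reaction--Diffusion Systems}

The first plant is that of \citet{biazetto}:
\begin{equation}\label{eq:pde}
z_t=(p(x)z_x)_x+q_cz,\qquad z_x(t,0)=0,\qquad z(t,1)=u(t),
\end{equation}
with $p\in C^2([0,1])$ and $p>0$. Here $\mathcal H=L^2(0,1)$, $\mathcal U=\R$, and $\A f=-(pf')'$ with $f'(0)=f(1)=0$. Green's identity gives \eqref{eq:modes} with $\beta_n=-p(1)\Phi_n'(1)$.

The second plant is posed on a smooth bounded domain $\Omega\subset\R^d$:
\begin{equation}\label{eq:pded}
z_t=\Delta z+q_cz\ \text{ in }\Omega,\qquad z=u\ \text{ on }\partial\Omega .
\end{equation}
Here $\mathcal H=L^2(\Omega)$, $\mathcal U=L^2(\partial\Omega)$, $\A$ is the Dirichlet Laplacian, and $\beta_n=-\partial_\nu\Phi_n$.

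\subsection{Feedback Gain and Thresholds}

\begin{definition}
A trajectory is \emph{$L$-admissible} if $|u(t)|\le L\|z(t)\|$ for almost every $t$. A control law has \emph{gain at most $L$} if all its trajectories are $L$-admissible.
\end{definition}

The law may be nonlinear, time-varying or dynamic. Multiplying $(z,u)$ by $e^{ct}$ replaces $q_c$ by $q_c+c$. This operation preserves admissibility and commutes with every positively homogeneous feedback. Consequently, rate $\delta$ for the coefficient $q_c$ is the same problem as rate $\alpha=q_c+\delta$ for the coefficient $0$.

Define
\begin{equation}\label{eq:Lstar}
L_\star=\sup_{\sigma\ge\lambda_1}g(\sigma).
\end{equation}
For the plant \eqref{eq:pde}, define also
\begin{equation}\label{eq:Ls}
g_n(\sigma)=\Big(\sum_{k\ge n}\frac{\beta_k^2}{(\lambda_k-\sigma)^2}\Big)^{-1/2},\qquad
L_s=\sup_{n\ge1}\ \sup_{\sigma\ge\lambda_n}g_n(\sigma),
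\end{equation}
with $g_n(\lambda_k)=0$ for $k\ge n$. Neither constant depends on $q_c$.

\begin{lemma}\label{lem:plants}
Both plants satisfy Assumption~\ref{ass}, and $0<L_\star<\infty$. For \eqref{eq:pde}, we have $L_\star\le L_s=\sup_n\max_{[\lambda_n,\lambda_{n+1}]}g_n<\infty$, and
\begin{equation}\label{eq:twomode}
\max_{[\lambda_n,\lambda_{n+1}]}g_n\le\frac{\lambda_{n+1}-\lambda_n}{\big(|\beta_n|^{2/3}+|\beta_{n+1}|^{2/3}\big)^{3/2}} .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:pde}, the eigenvalues are simple and $\sqrt{\lambda_n}=c_0n+O(1)$ with $c_0>0$ \citep{zettl}. Hence $\lambda_{n+1}-\lambda_n=O(n)$. The function $e=(p\Phi_n')^2+\lambda_np\Phi_n^2$ satisfies $e'=\lambda_np'\Phi_n^2$, so $|e'|\le Ce$. Since $\int_0^1e\asymp\lambda_n$, we obtain $\beta_n^2=e(1)\asymp n^2$. Assumption~\ref{ass} follows for any $\vartheta<1/4$.

The formula for $L_s$ and the inequality $L_\star\le L_s$ hold because $g=g_1\le g_2\le\cdots$. To obtain \eqref{eq:twomode}, keep the terms $k=n,n+1$ in \eqref{eq:Ls} and minimize their sum over $\sigma$. The right-hand side of \eqref{eq:twomode} is bounded in $n$.

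For \eqref{eq:pded}, $\mathcal D$ is the harmonic extension. It is bounded from $L^2(\partial\Omega)$ into $D(\A^\vartheta)$ for $\vartheta<1/4$ \citep{lasiecka}. Every eigenfunction with eigenvalue $\lambda$ satisfies the identity $\int_{\partial\Omega}(x\cdot\nu)|\partial_\nu\Phi|^2=2\lambda\|\Phi\|^2$ of \citet{rellich}. This gives Assumption~\ref{ass}(b) and $|\beta_n|\ge c\sqrt{\lambda_n}$.

Fix a nonzero $\phi\in C_c^\infty(\Omega)$. For $\sigma\ge\lambda_1$, the function $f=\phi e^{i\sqrt\sigma x_1}$ satisfies $\|(\A-\sigma)f\|\le C\sqrt\sigma\|f\|$. Some eigenvalue $\lambda_n$ therefore lies within $C\sqrt\sigma$ of $\sigma$, and $g(\sigma)\le|\lambda_n-\sigma|/|\beta_n|$ is bounded. Finally, $g>0$ outside the spectrum.
\end{proof}

\subsection{Finite-Dimensional Model}

Let $\Pi_N$ be the projection onto the first $N$ modes, and let $Z=(z_1,\dots,z_N)^\top$. For $q_c=0$,
\begin{equation}\label{eq:trunc}
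\dot Z=-\Lambda Z+Bu,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\quad (Bu)_n=\langle\beta_n,u\rangle .
\end{equation}
By Assumption~\ref{ass}(b) and the Hautus test, this system is controllable. We call one of its trajectories admissible if $|u|\le L|Z|$, which implies $|u|\le L\|z\|$. A trajectory with $u=0$ is called \emph{free}.

\section{The Critical Gain of the Infinite-Dimensional System}\label{sec:threshold}

The first step is to steer one initial state. The gain may depend on that state for the moment.

\begin{lemma}\label{lem:steer}
Let Assumption~\ref{ass} hold, and let $q_c=0$, $L>L_\star$ and $\alpha>0$. There exist $N$ and $C$ with the following property. For every $z_0\in\mathcal H$, there is a piecewise continuous $K:[0,\infty)\to\mathcal L(\R^N,\mathcal U)$ with $\|K(t)\|\le L$ such that, under $u=K(t)Z$, the solution from $z_0$ satisfies $\|z(t)\|\le Ce^{-\alpha t}\|z_0\|$.
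\end{lemma}

\begin{proof}
Fix $M$ with $\lambda_M>\alpha$, and take $N\ge M$. We restrict inputs to the span of $\beta_1,\dots,\beta_N$; projecting onto it leaves $Bu$ unchanged and does not increase $|u|$. Let
\[
\mathcal S=\{(\sigma,Z,u):\ \sigma\in[\lambda_1,\lambda_M],\ (\Lambda-\sigma)Z=Bu,\ |u|<L|Z|\}.
\]
The fibre of $\mathcal S$ over an eigenvalue contains the corresponding eigenvectors, with $u=0$. The fibre over any other $\sigma$ is nonempty when $\|\Pi_NR(\sigma)\|>1/L$. This norm is continuous in $\sigma$, tends to infinity at the eigenvalues, and increases with $N$ to $1/g(\sigma)>1/L$. By compactness, we can fix $N$ so that all fibres are nonempty.

Call two lines of $\R^N$ equivalent if each can be steered to the other by an admissible trajectory with piecewise continuous input. Let $(\sigma,\bar Z,\bar u)\in\mathcal S$. Then $(\bar Z,\bar u)$ is an equilibrium of the controllable system $\dot Z=(\sigma-\Lambda)Z+Bu$. Any two points near $\bar Z$ are therefore joined in unit time by a trajectory that stays near $(\bar Z,\bar u)$. Such a trajectory is admissible, and multiplication by $e^{-\sigma t}$ turns it into a trajectory of \eqref{eq:trunc}. Thus all lines near $\R\bar Z$ are equivalent.

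Each fibre of $\mathcal S$ is the set where a quadratic form is positive on $\ker[\Lambda-\sigma,\,-B]$. Such a set retracts onto the punctured positive eigenspace, so it is connected up to sign. The equivalence class therefore depends only on $\sigma$. The kernel varies continuously with $\sigma$, because the matrix has full row rank. Hence the class is locally constant in $\sigma$, and therefore constant.

Now let $|Z_0|=1$. The direction of the free trajectory from $Z_0$ converges to an eigenvector. If its eigenvalue is at least $\lambda_M$, the free trajectory decays faster than $e^{-\alpha t}$. Otherwise we wait, steer the state to the $M$-th coordinate axis, and then set $u=0$. In both cases an admissible trajectory satisfies $|Z(T)|<e^{-\alpha T}$ for some $T\ge1$.

This trajectory never vanishes, since $|\dot Z|\le C|Z|$. It is generated by the gain $K(t)=u(t)Z(t)^\top/|Z(t)|^2$, whose norm is at most $L$. The same gain gives $|Z(T)|<e^{-\alpha T}$ for all unit initial states near $Z_0$. Finitely many such neighborhoods cover the sphere. Concatenating the corresponding gains gives $|Z(t)|\le Ce^{-\alpha t}|Z(0)|$, with $C$ independent of $Z(0)$. Lemma~\ref{lem:wp}(c) extends the estimate to $z$.
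\end{proof}

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{ass} hold. In particular, the plant may be \eqref{eq:pde} or \eqref{eq:pded}.
\begin{enumerate}
\item[(i)] If $L<L_\star$, choose $\sigma>\lambda_1$ with $g(\sigma)>L$. There is $c>0$ such that, for every $q_c$, every $L$-admissible trajectory from $\Phi_1$ satisfies
\[
\|z(t)\|\ge c\,e^{(q_c-\sigma)t},\qquad t\ge0 .
\]
Hence no law of gain at most $L$ stabilizes the plant when $q_c\ge\sigma$.
\item[(ii)] If $L>L_\star$, there is a piecewise continuous $K:[0,\infty)\to\mathcal L(\mathcal H,\mathcal U)$ with $\|K(t)\|\le L$, reading finitely many modes on each bounded time interval, with the following property. For every $\alpha>0$ there is $M_\alpha$ such that, under $u=K(t)z$,
\begin{equation}\label{eq:decay}
\|z(t)\|\le M_\alpha e^{(q_c-\alpha)t}\|z(0)\|
\end{equation}
for all $q_c\in\R$, $z(0)\in\mathcal H$ and $t\ge0$. If \eqref{eq:decay} is required for one $\alpha$ only, $K$ can be taken periodic.
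\end{enumerate}
\end{theorem}

\begin{proof}
(i) By scaling, we may assume $q_c=\sigma$. Let $W(z)=\sum_nz_n^2/(\sigma-\lambda_n)$. Differentiating its partial sums, integrating in time and passing to the limit gives
\[
W(z(t))-W(z(0))=2\int_0^t\big(\|z\|^2-\langle z,R(\sigma)u\rangle\big)\,d\tau\ge0,
\]
because $\|R(\sigma)u\|\le L\|z\|/g(\sigma)\le\|z\|$. Since $W(\Phi_1)>0$ and $W(z)\le\|z\|^2/\min_n|\sigma-\lambda_n|$, the claim follows.

(ii) We may assume $q_c=0$. Let $\omega$ be the constant of Lemma~\ref{lem:wp}(b).

\textbf{Step 1 (One period).} Given $\alpha>0$, choose $m\ge1$ with $\lambda_{m+1}\ge\omega+2\alpha+2$. Apply Lemma~\ref{lem:steer} with the rate $m\lambda_{m+1}$, and let $C$ be its constant. For $\tau>0$, define a gain on $[0,T]$, where $T=2m\tau$, as follows. It is zero on $[0,m\tau]$. The remaining time is divided into $m$ intervals of length $\tau$. On the $j$-th interval, we use the gain that Lemma~\ref{lem:steer} assigns to the current state of the solution issued from $\Phi_j$.

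Let $\mathcal T$ be the resulting transition operator over $[0,T]$. Lemma~\ref{lem:wp}(b), applied before and after the $j$-th interval, gives
\[
\|\mathcal T\Phi_j\|\le4C\,e^{m\tau(\omega-\lambda_{m+1})},\qquad j\le m .
\]
If $\Pi_mz_0=0$, the initial free phase gives $\|\mathcal Tz_0\|\le2e^{m\tau(\omega-\lambda_{m+1})}\|z_0\|$. Therefore
\[
\|\mathcal T\|\le(2+4C\sqrt m)\,e^{-(\alpha+1)T}\le e^{-\alpha T}
\]
for large $\tau$. Periodic repetition proves \eqref{eq:decay} for this $\alpha$.

\textbf{Step 2 (All rates).} Step 1 provides, for each integer $j\ge1$, a block of length $T_j\ge1$ whose transition operator has norm at most $e^{-jT_j}$. Apply block $1$, then block $2$, and so on. Use each block $j$ at least once, and repeat it until the total elapsed time is at least $T_{j+1}$.

Let $\mathcal T(t)$ be the transition operator from time $0$. Along the starting times $t_0$ of the blocks, $t_0^{-1}\log\|\mathcal T(t_0)\|\to-\infty$. A time $t$ in the block that starts at $t_0>0$ satisfies $t\le2t_0$, so $\|\mathcal T(t)\|\le2e^{\omega t_0}\|\mathcal T(t_0)\|$. Hence $t^{-1}\log\|\mathcal T(t)\|\to-\infty$, which proves \eqref{eq:decay} for all $\alpha$.
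\end{proof}

\begin{remark}\label{rem:price}
A bounded gain forces a large overshoot. For $q_c=0$, Lemma~\ref{lem:wp}(b) shows that an $L$-admissible trajectory from $\Phi_1$ satisfies $z_1(t)\ge e^{-\lambda_1t}-2L|\beta_1|te^{\omega t}$. Thus $\|z(t_L)\|\ge1/2$ at some time $t_L>0$ that depends only on $L$ and the plant. Any law of gain at most $L$ that satisfies \eqref{eq:decay} therefore has $M_\alpha\ge\frac12e^{\alpha t_L}$.
\end{remark}

\section{Static Neural Network Controllers with Bounded Gain}\label{sec:static}

The gain of Theorem~\ref{thm:threshold} needs a clock. We now show that, in one dimension, a memoryless feedforward network suffices.

\begin{theorem}\label{thm:static}
Consider the plant \eqref{eq:pde}, and let $L>L_s$ and $\alpha>0$. There exist $N$, $M$ and a feedforward ReLU network without biases $\pi:\R^N\to\R$ such that $|\pi(Z)|\le L|Z|$ and, under $u=\pi(Z)$,
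\[
\|z(t)\|\le Me^{(q_c-\alpha)t}\|z(0)\|
\]
for all $q_c\in\R$, $z(0)\in L^2(0,1)$ and $t\ge0$.
\end{theorem}

The proof adds the slow modes one at a time, starting from the fastest of them. Each new mode creates one attracting direction along which the decay is too slow. We modify the feedback in a thin tube around the curve of separated solutions. The tube acts as a ratchet, which carries that direction to a rate above $\alpha$.

\subsection{Chain Coordinates}

Take $q_c=0$ and fix $L_0\in(L_s,L)$. Put $\lambda_0=0$ and $\bar\lambda_n=(\lambda_{n-1}+\lambda_n)/2$. Choose $m\ge1$ with $\lambda_{m+1}>\alpha$, and numbers
\[
\max\{\alpha,\bar\lambda_{m+1}\}<\alpha_1<\dots<\alpha_{m+1}<\lambda_{m+1}.
\]
By monotone convergence and compactness, we can fix $N\ge m+2$ such that
\begin{equation}\label{eq:slack}
\sum_{k=n}^N\frac{\beta_k^2}{(\lambda_k-\sigma)^2}>\frac1{L_0^2}\qquad\text{for }n\le m,\ \ \sigma\in[\lambda_n,\lambda_{m+1}].
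\end{equation}

For $n\le m+1$, let $\Sigma_n$ be the subsystem of \eqref{eq:trunc} with state $X=(z_n,\dots,z_N)$. We write $X=(z_n,X')$, so that $X'$ is the state of $\Sigma_{n+1}$. The triangular change of variables
\[
y_k=\sum_{j=k}^N\frac{z_j}{\beta_j\prod_{k\le i\le N,\ i\ne j}(\lambda_i-\lambda_j)}
\]
transforms $\Sigma_n$ into the chain
\begin{equation}\label{eq:chain}
\dot y_k=-\lambda_ky_k+y_{k+1},\qquad n\le k\le N,\qquad y_{N+1}=u .
\end{equation}
Where $y_n\ne0$, define the instantaneous rate $s=-\dot y_n/y_n=\lambda_n-y_{n+1}/y_n$.

Let $\zeta_n(\sigma)$ be the state with $y_n=1$ and $y_{k+1}=(\lambda_k-\sigma)y_k$ for $n\le k<N$. The input $u=(\lambda_N-\sigma)y_N$ produces the separated solution $e^{-\sigma t}\zeta_n(\sigma)$. By \eqref{eq:slack}, this solution satisfies $|u|<L_0|X|$ when $n\le m$ and $\sigma\in[\lambda_n,\lambda_{m+1}]$. Deleting the first coordinate of $\zeta_n(\sigma)$ leaves $(\lambda_n-\sigma)\zeta_{n+1}(\sigma)$.

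An odd, positively homogeneous, Lipschitz feedback induces a flow on the projective space of lines. We call the trajectories of this flow \emph{orbits}. Let $a_n$ denote the $z_n$-axis, which is the line through $\zeta_n(\lambda_n)$.

\begin{lemma}\label{lem:compare}
Consider a trajectory of $\Sigma_n$ from $\zeta_n(\sigma)$.
\begin{enumerate}
\item[(a)] If $\sigma<\lambda_n$ and $u=0$, then $y_n>0$, $\sigma\le s<\lambda_n$, and the direction of $X$ converges to $a_n$.
\item[(b)] Let $n\le m$ and $\sigma>\lambda_n$. Write $X'=(\lambda_n-\sigma)\hat X$, and let $\hat y$ be the first chain coordinate of $\hat X$. Suppose that $\hat y>0$, that $e^{\sigma t}\hat y$ is nonincreasing, and that $e^{\sigma t}\hat X\to0$. Then $y_n>0$, $s\le\sigma$, and the direction of $X$ converges to $a_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All $y_k$ are initially positive, and the free chain preserves signs. Hence $s<\lambda_n$ and $e^{\lambda_nt}y_n$ increases, while $e^{\lambda_nt}X'\to0$. The functions $w_k=\dot y_k+\sigma y_k$ also solve the free chain. Their initial values are $0,\dots,0,(\sigma-\lambda_N)y_N(0)$, which are nonpositive. Thus $w_n\le0$, that is, $s\ge\sigma$.

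(b) We have $\hat y\le e^{-\sigma t}$, with strict inequality for large $t$. Therefore
\[
e^{\lambda_nt}y_n(t)=1-(\sigma-\lambda_n)\int_0^te^{\lambda_n\tau}\hat y(\tau)\,d\tau
\]
decreases to a positive limit, while $e^{\lambda_nt}X'\to0$. Moreover, $w=\dot y_n+\sigma y_n$ satisfies $w(0)=0$ and
$\dot w+\lambda_nw=-(\sigma-\lambda_n)(\dot{\hat y}+\sigma\hat y)\ge0$.
Hence $w\ge0$, that is, $s\le\sigma$.
\end{proof}

\subsection{Inductive Construction of the Feedback}

\begin{proposition}\label{prop:induction}
For each $n\in\{1,\dots,m+1\}$ there is a constant $C_n$ with the following property. For every $T>0$, there is an odd, positively homogeneous, Lipschitz feedback $\kappa_n$ for $\Sigma_n$, with $|\kappa_n(X)|\le L_0|X|$, such that:
\begin{enumerate}
\item[(P1)] for some $C$ and some $\alpha'>\alpha_n$, all closed-loop trajectories satisfy $|X(t)|\le Ce^{-\alpha't}|X(0)|$;
\item[(P2)] all trajectories with $u=\theta(t)\kappa_n(X)$, where $\theta$ is measurable with values in $[0,1]$, satisfy $|X(t)|\le C_ne^{-\bar\lambda_nt}|X(0)|$;
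\item[(P3)] for $\sigma\in[0,\alpha_n]$, the closed-loop trajectory from $\zeta_n(\sigma)$ satisfies $y_n>0$ and $s\ge\sigma$ at all times;
\item[(P4)] for $\sigma\in[0,\bar\lambda_n]$, that trajectory has $u=0$ on $[0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n=m+1$, take $\kappa_n=0$ and use Lemma~\ref{lem:compare}(a). Let $n\le m$, and assume the statement for $n+1$. Write $a=a_n$. Let $\kappa'$ be the feedback for $\Sigma_{n+1}$ associated with a time $T'$ to be chosen.

\medskip\noindent\textbf{Step 1 (A preliminary feedback).}
By (P2), every trajectory of $\Sigma_n$ with $u=\theta(t)\kappa'(X')$ satisfies
\begin{equation}\label{eq:cascade}
|X'(t)|\le C_{n+1}e^{-\bar\lambda_{n+1}t}|X'(0)|,\qquad
|e^{\lambda_nt}z_n(t)-z_n(0)|\le c_1|X'(0)|,
\end{equation}
where $c_1=|\beta_n|L_0C_{n+1}/(\bar\lambda_{n+1}-\lambda_n)$. We can therefore fix $\rho>0$, independent of $T'$, with the following property. If such a trajectory meets the cone $\mathcal C=\{|X'|\le2\rho|z_n|\}$, then its direction converges to $a$, and it satisfies $y_n\ne0$ and $s<\bar\lambda_{n+1}$ from that time on.

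Let $\theta_0$ be a Lipschitz function of the line through $X$, with values in $[0,1]$. Take it equal to $0$ where $|X'|\le\rho|z_n|$ and equal to $1$ outside $\mathcal C$. Set
\[
\kappa^0(X)=\theta_0(X)\kappa'(X'),
\]
and call its flow the \emph{ambient} flow. This flow is free near $a$, so $a$ is asymptotically stable. A trajectory that never meets $\mathcal C$ has $u=\kappa'(X')$ and $|z_n|\le|X'|/(2\rho)$. By (P1), we obtain:
\begin{quote}
(A1) Every ambient trajectory either converges in direction to $a$ or decays at a rate greater than $\alpha_{n+1}$.
\end{quote}

By Lemma~\ref{lem:compare}, the free orbits from $\zeta_n(\sigma)$, $\sigma\in[0,\bar\lambda_{n+1}]$, converge to $a$. For $\sigma>\lambda_n$, this uses part (a) for $\Sigma_{n+1}$ followed by part (b), which also gives $s\le\sigma$. The convergence is uniform, by compactness and asymptotic stability. Choose $T'$ so that all these orbits satisfy $|X'|\le\rho|z_n|$ for $t\ge T'$. Along them, $\kappa'=0$ up to time $T'$ by (P4), and $\theta_0=0$ afterwards. They are therefore ambient orbits.

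For $\sigma\in[\bar\lambda_{n+1},\alpha_{n+1}]$, properties (P1) and (P3) show that Lemma~\ref{lem:compare}(b) applies to the feedback $\kappa'(X')$. The ambient orbit follows that trajectory until it meets $\mathcal C$. It then has $s<\bar\lambda_{n+1}\le\sigma$ and converges to $a$.

In both ranges of $\sigma>\lambda_n$, the ambient orbit has $s\le\sigma$. It is neither stationary nor periodic, because it converges to $a$. Since $s=\sigma'$ at $\zeta_n(\sigma')$, we conclude:
\begin{quote}
(A2) For $\sigma\in(\lambda_n,\alpha_{n+1}]$, the ambient orbit from $\zeta_n(\sigma)$ converges to $a$. At positive times it can meet the line through $\zeta_n(\sigma')$ only if $\sigma'<\sigma$.
\end{quote}

\medskip\noindent\textbf{Step 2 (A normal form).}
Let $d=N-n\ge2$ and $Y_k=y_k/y_n$. By \eqref{eq:chain}, $\dot Y_k=(s-\lambda_k)Y_k+Y_{k+1}$. Hence $s^{(j)}$ equals $-Y_{n+1+j}$ plus a polynomial in $Y_{n+1},\dots,Y_{n+j}$, for $0\le j\le d$. It follows that $s,\dot s,\dots,s^{(d-1)}$ are coordinates on the chart $\{y_n\ne0\}$ of projective space.

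The linearization of the free flow at $a$ has eigenvalues $-\mu_j$, where $\mu_j=\lambda_{n+j}-\lambda_n$ and $1\le j\le d$. Define
\begin{equation}\label{eq:filter}
\eta_1=s-\lambda_n,\qquad \eta_j=\eta_{j-1}+\dot\eta_{j-1}/\mu_j\quad(2\le j\le d),
\end{equation}
and put $\eta=\eta_d$ and $\xi=(\eta_j-\eta)_{j<d}$. In the coordinates $(\eta,\xi)$, the projective dynamics are
\begin{equation}\label{eq:normal}
\dot\eta=v,\qquad\dot\xi=F\xi-\mathbf 1v .
\end{equation}
Here $F$ is triangular with diagonal entries $-\mu_2,\dots,-\mu_d$, the vector $\mathbf 1$ has all entries equal to one, and $v$ is an invertible affine function of $u/y_n$ at each point. The line through $\zeta_n(\sigma)$ is the point $(\sigma-\lambda_n,0)$, and the separated solution corresponds to $v=0$.

The ambient feedback reads $v=f(\eta,\xi)$, with $f$ locally Lipschitz. Near $a=(0,0)$ we have $f=-\mu_1\eta+O(\eta^2+|\xi|^2)$, because the linearized free flow annihilates $\prod_j(\frac{d}{dt}+\mu_j)\eta_1$.

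Measure $\xi$ in an inner-product norm for which $\langle\xi,F\xi\rangle\le-\gamma|\xi|^2$, with $\gamma>0$. Rescale this norm so that $b=|\mathbf 1|$ satisfies $b\le1/2$ and $b(1+3\mu_1)<\gamma$. Then, almost everywhere,
\begin{equation}\label{eq:xi}
\tfrac d{dt}|\xi|\le-\gamma|\xi|+b|v| .
\end{equation}

Fix $\sigma_*\in(\alpha_n,\alpha_{n+1})$ and let $\eta_*=\sigma_*-\lambda_n>0$. Define
\[
\Gamma=[0,\eta_*]\times\{0\},\qquad \Bx_r=[-r,\eta_*+r]\times\{|\xi|\le r\}.
\]
By (A2), $f(\eta,0)$ does not vanish for $0<\eta\le\eta_*$. It is negative for small $\eta>0$, hence on the whole interval. There are thus $c,C,r_0>0$, with $4Cr_0\le\gamma$, such that on $\Bx_{r_0}$
\begin{equation}\label{eq:f}
\begin{aligned}
f&\le-c\eta+C|\xi|^2&&\text{if }\eta\ge0,\\
c|\eta|-C|\xi|^2\le f&\le2\mu_1|\eta|+C|\xi|^2&&\text{if }\eta\le0 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3 (The ratchet).}
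Let $r>0$ be small. Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $\Bx_r$ and to $0$ outside $\Bx_{2r}$. Define $\kappa_n=\kappa^0$ outside $\Bx_{2r}$, and define it on the chart by
\begin{equation}\label{eq:ratchet}
v=f+\psi\,\max\{h(\eta)-f,\,0\},\qquad h(\eta)=\min\{r^2,\ \eta_*-\eta\}.
\end{equation}
This feedback is odd, positively homogeneous and Lipschitz, and $f\le v\le\max\{f,h\}$.

On $\Gamma$, the input corresponding to $v=0$ satisfies $|u|<L_0|X|$. Since $|h|\le2r$ on $\Bx_{2r}$, the input corresponding to $v=h$ satisfies the same bound there when $r$ is small. The value \eqref{eq:ratchet} is a convex combination of $f$ and $h$. Hence $|\kappa_n(X)|\le L_0|X|$.

Let $E=|\eta|+|\xi|$. The following three claims hold for all small $r$.

\smallskip
\emph{Claim 1. The box $\Bx_r$ is positively invariant. In it, $\eta$ moves monotonically to $\eta_*$ and $\xi\to0$.}

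On $\Bx_r$ we have $v=\max\{f,h\}$. By \eqref{eq:f}, $h\le v\le3\mu_1r$ if $\eta\le\eta_*$, and $v=\eta_*-\eta$ if $\eta\ge\eta_*$. Thus $\eta$ tends monotonically to $\eta_*$, and $b|v|<\gamma r$. By \eqref{eq:xi}, the bound $|\xi|\le r$ is preserved. Near $\eta_*$ we have $v=h\to0$, so $\xi\to0$.

\smallskip
\emph{Claim 2. On $\Bx_{r_0}\setminus\Bx_r$, we have $\dot E\le-c'r$ for some $c'>0$.}

By \eqref{eq:f}, $\frac d{dt}|\eta|\le r^2+C|\xi|^2$. This derivative equals $\pm|v|$ almost everywhere, so it is also at most $2r^2+2C|\xi|^2-|v|$. Together with \eqref{eq:xi}, this gives
\[
\dot E\le2r^2-\tfrac12\big(\gamma|\xi|+|v|\big).
\]
Outside $\Bx_r$ there are three cases. Either $|\xi|>r$; or $|\xi|\le r$ and $\eta<-r$, in which case $v\ge f\ge cr-Cr^2$; or $|\xi|\le r$ and $\eta>\eta_*+r$, in which case $v\le\max\{f,h\}\le-r$. The claim follows in each case.

\smallskip
\emph{Claim 3. If an ambient orbit segment starts and ends in $\Bx_{2r}$ and leaves $\Bx_{r_0}$ in between, then $E$ is smaller at its end than at its start by at least $r$.}

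Otherwise there are such segments for a sequence $r\to0$, with endpoints converging to $P_0,P_1\in\Gamma$ and with $\eta(P_1)\ge\eta(P_0)$. Their durations are bounded away from zero. Since $a$ is stable, $P_0\ne a$. Suppose that the durations tend to infinity along a subsequence. The point $P_0$ lies in the basin of $a$ by (A2), so $P_1=a$, which is impossible. Otherwise $P_1$ lies on the orbit of $P_0$ at a positive time, which contradicts (A2).

\medskip\noindent\textbf{Step 4 (Proof of (P1)).}
An orbit that enters $\Bx_r$ has $s\to\sigma_*$ by Claim 1. The corresponding trajectory decays at the rate $\sigma_*$.

Consider an orbit that never enters $\Bx_r$, and suppose that it visits $\Bx_{2r}$ at arbitrarily large times. After its first visit, every exit from $\Bx_{r_0}$ belongs to an ambient segment as in Claim 3, which lowers $E$ by $r$. At all other times, $E$ decreases at rate at least $c'r$ by Claim 2. This is incompatible with $E\ge0$. The orbit is therefore eventually an ambient orbit that avoids the neighborhood $\Bx_{2r}$ of $a$. By (A1), the trajectory decays at a rate greater than $\alpha_{n+1}$.

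Fix $\alpha'\in(\alpha_n,\sigma_*)$. We have shown that each unit initial state satisfies $|X(t)|<e^{-\alpha't}$ at some time $t\ge1$. The same inequality holds for nearby initial states. Compactness of the sphere and homogeneity give (P1).

\medskip\noindent\textbf{Step 5 (Proof of (P3) and (P4)).}
Fix $0<r_2<r_1<\min\{r_0,\lambda_n-\bar\lambda_n\}$ such that $|s-\lambda_n|\le r_1$ on $\{E\le r_2\}$.

First let $\sigma\in[\lambda_n-r_1,\alpha_n]$, and put $\eta_0=\sigma-\lambda_n$. If $\eta_0\ge-r$, Claim 1 gives $\eta(t)\ge\eta_0$. If $\eta_0<-r$, Claim 2 gives $|\eta|\le E\le|\eta_0|$ until the orbit enters $\Bx_r$, and $\eta\ge-r$ afterwards. In both cases the orbit stays in the chart and $\eta(t)\ge\eta_0$. By \eqref{eq:filter}, $\dot\eta_{j-1}=\mu_j(\eta_j-\eta_{j-1})$ and $\eta_j(0)=\eta_0$ for all $j$. Downward induction on $j$ gives $\eta_1\ge\eta_0$, that is, $s\ge\sigma$.

Now let $\sigma\in[0,\lambda_n-r_1]$. By Step 1 and Lemma~\ref{lem:compare}(a), the ambient orbits are free and satisfy $\sigma\le s<\lambda_n$. They all lie in $\{E\le r_2\}$ at some common time $T''\ge T$. Up to that time they sweep out a compact set disjoint from $\Gamma$, which avoids $\Bx_{2r}$ for small $r$. Thus $u=0$ on $[0,T'']$, which proves (P4). Afterwards, Claims 1 and 2 keep the orbits in $\{E\le r_2\}\cup\Bx_r$. There $s\ge\lambda_n-r_1\ge\sigma$ for small $r$. This proves (P3).

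\medskip\noindent\textbf{Step 6 (Proof of (P2)).}
By \eqref{eq:cascade}, trajectories with $u=\theta(t)\kappa'(X')$ satisfy $|X(t)|\le C'e^{-\lambda_nt}|X(0)|$, where $C'$ does not depend on $T$. Fix $\lambda'\in(\bar\lambda_n,\lambda_n)$. Let $V(X_0)$ be the supremum of $e^{\lambda't}|X(t)|$ over all $t\ge0$ and all such trajectories from $X_0$. Then $V$ is positively homogeneous, $|X|\le V(X)\le C'|X|$, and $e^{\lambda't}V$ is nonincreasing along these trajectories. The supremum can be restricted to a fixed bounded time interval, so $V$ is Lipschitz.

We claim that, for small $r$, every trajectory with $u=\theta(t)\kappa_n(X)$ satisfies
\begin{equation}\label{eq:V1}
V(X(1))\le e^{-\bar\lambda_n}V(X(0)).
\end{equation}
Otherwise, take violating trajectories with $|X(0)|=1$ for a sequence $r\to0$. Along a subsequence, the states converge uniformly and the inputs converge weakly. The limit is a nonvanishing trajectory of $\Sigma_n$ with $V(X(1))\ge e^{-\bar\lambda_n}V(X(0))$.

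On the open set of times at which its direction is not in $\Gamma$, the limit input has the form $\theta(t)\kappa'(X')$ with $0\le\theta\le1$. Hence $\dot V\le-\lambda'V$ almost everywhere on that set. At almost every other time, $\xi=0$ and $\dot\xi=0$, so $v=0$ by \eqref{eq:normal}. Then $\dot X=-sX$ with $s\ge\lambda_n$, and $\dot V=-sV$ because $V$ is Lipschitz and homogeneous. Integration gives $V(X(1))\le e^{-\lambda'}V(X(0))$, a contradiction.

Iterating \eqref{eq:V1} proves (P2) with $C_n=C'e^{L_0|B|+\bar\lambda_n}$, which does not depend on $T$. This completes the induction.
\end{proof}

\subsection{Neural Network Realization}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $\kappa_1$ be given by Proposition~\ref{prop:induction} with $T=1$. Since $\kappa_1$ is odd, a linear function matches it at any two given points of the unit sphere. By the lattice form of the Stone--Weierstrass theorem, for each $\varepsilon>0$ there is a finite max--min combination $\pi$ of linear functions such that $|\pi(Z)-\kappa_1(Z)|\le\varepsilon|Z|$. The identity
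\[
\max\{w_1,w_2\}=\operatorname{ReLU}(w_1-w_2)+\operatorname{ReLU}(w_2)-\operatorname{ReLU}(-w_2)
\]
shows that $\pi$ is a ReLU network without biases. For $\varepsilon\le L-L_0$, we have $|\pi(Z)|\le L|Z|$.

By (P1), there is $t_1>0$ such that $|Z(t_1)|\le\frac12e^{-\alpha t_1}|Z(0)|$ under $\kappa_1$. For small $\varepsilon$, Gr\"onwall's inequality gives $|Z(t_1)|\le e^{-\alpha t_1}|Z(0)|$ under $\pi$. Hence $Z$ decays at rate $\alpha$. So does $z$, by Lemma~\ref{lem:wp}(c). Finally, $\pi$ is positively homogeneous, so the estimate extends to every $q_c$.
\end{proof}

\section{Linear and Quadratically Certified Controllers}\label{sec:linear}

In this section the plant is \eqref{eq:pde} with $p\equiv1$. Then $\lambda_n=(n-\frac12)^2\pi^2$ and $\beta_n^2=2\lambda_n$. Let $\ell(\alpha)$ be the infimum of $|K|$ over all $N$ with $\lambda_{N+1}>\alpha$ and all $K\in\R^{1\times N}$ for which every eigenvalue of $\Lambda-BK$ has real part at least $\alpha$. Any finite number of stable modes may thus be used.

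\begin{theorem}\label{thm:linear}
Let $p\equiv1$. There are $\alpha_0$ and $C$ such that
\[
\tfrac1{15}\sqrt\alpha\le\ell(\alpha)\le C\sqrt\alpha\qquad\text{for all }\alpha\ge\alpha_0 .
\]
The upper bound is attained by a gain for which all the real parts exceed $\alpha$.

Moreover, let $\alpha=q_c+\delta$ and $\lambda_{N+1}>\alpha$. Let $\pi:\R^N\to\R$ satisfy $|\pi(Z)|\le L|Z|$ near the origin. Then $L\ge\ell(\alpha)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\pi$ is continuously differentiable near the origin, and the retained closed loop is locally exponentially stable with rate $\delta$;
\item[(b)] for some $P\succ0$, we have $Z^\top P\big((\alpha-\Lambda)Z+B\pi(Z)\big)\le0$ near the origin.
\end{enumerate}
\end{theorem}

Case (b) is the inequality $\dot V+2\delta V\le0$ for $V=Z^\top PZ$. It is implied by the matrix inequalities of \citet[Theorem~1]{biazetto}, whatever the network architecture.

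\begin{proof}
Given $K$, let $k=\sum_{n\le N}K_n\Phi_n$, so that $\|k\|=|K|$. The modal coefficients of $\cos(wx)$ are $\beta_n\cos w/(\lambda_n-w^2)$. Hence
\begin{equation}\label{eq:chi}
\chi_k(w):=\cos w-\int_0^1k(x)\cos(wx)\,dx=\cos w\;\frac{\det(\Lambda-BK-w^2)}{\det(\Lambda-w^2)} .
\end{equation}
Thus $\chi_k(w)=0$ exactly when $w^2$ is an eigenvalue of $\Lambda-BK$ or one of the $\lambda_n$ with $n>N$. We use the Poisson inequality for bounded analytic functions and the Paley--Wiener theorem; see \citet{levin}.

\medskip\noindent\textbf{Step 1 (Lower bound).}
Let $K$ be feasible, and put $\rho=\sqrt\alpha$. We may assume $|K|\le\rho$, with $\rho$ large. The function
\[
H(w)=2e^{iw}\chi_k(w)=1+e^{2iw}-\int_0^2k(|t-1|)e^{iwt}\,dt
\]
is bounded and analytic in the upper half-plane.

Since $\chi_k$ has no zeros in the disc $|w|<\rho$, the mean of $\log|\chi_k|$ over that disc is $\log|\chi_k(0)|\le\log(2\rho)$. By symmetry, the mean over the upper half-disc is the same. The mean of $\operatorname{Im}w$ there is $4\rho/(3\pi)$. Hence the mean of $\log|H|$ over the half-disc is at most $\log(4\rho)-4\rho/(3\pi)\le-\rho/3$. By Fubini's theorem, some $y\in(0,\rho)$ satisfies
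\[
\int_{-\rho}^{\rho}\log^-|H(x+iy)|\,dx\ge\rho^2/2,\qquad \log^-t=\max\{-\log t,0\}.
\]

Let $Y=\max\{\rho,4|K|^2\}$ and $P_Y(x)=Y/(\pi(x^2+Y^2))$. Then $P_Y\ge1/(2\pi Y)$ on $[-\rho,\rho]$, and $\|P_Y\|_{L^2}^2=1/(2\pi Y)$. Plancherel's theorem gives
\[
\int_\R P_Y(x)\,|H(x+iy)|\,dx\le2+\sqrt2\,|K|/\sqrt Y\le3 .
\]
The Poisson inequality on the line $\operatorname{Im}w=y$ now yields
\[
\log|H(i(y+Y))|\le3-\frac{\rho^2}{4\pi Y}.
\]
On the other hand, the Cauchy--Schwarz inequality gives $|H(i(y+Y))|\ge1-|K|/\sqrt Y\ge1/2$. Therefore $Y\ge\rho^2/50$. For $\rho>50$ this forces $4|K|^2\ge\rho^2/50$, so $|K|\ge\rho/15$.

\medskip\noindent\textbf{Step 2 (Upper bound).}
Let $J$ be the least positive integer with $J^2>\alpha$, and put $b=\lambda_{J+1}-J^2>0$. Define the entire functions
\[
\Psi(\sigma)=\cos\sqrt\sigma\,\prod_{n\le J}\frac{\sigma-\lambda_{J+1}}{\sigma-\lambda_n},\qquad \chi(w)=\Psi(w^2+b).
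\]
At every zero of $\chi$, the number $w^2$ is real and at least $J^2$.

For $\sigma\ge\lambda_{J+1}$, each factor of $\Psi$ has modulus at most one. For $b\le\sigma\le\lambda_{J+1}$, the product formula for the cosine gives
\[
|\Psi(\sigma)|=\prod_{n\le J}\frac{\lambda_{J+1}-\sigma}{\lambda_n}\prod_{n>J}\Big(1-\frac\sigma{\lambda_n}\Big)\le\frac{J^{2J}}{(\pi J/e)^{2J}}\le1 .
\]
Here we used $\sum_{n\le J}\log(n-\frac12)\ge\int_0^J\log t\,dt$. Thus $|\chi|\le1$ on the real axis. For real $|w|\ge2J^2$, we also have
\[
|\chi(w)-\cos w|\le\frac b{2|w|}+\frac{J\lambda_{J+1}}{w^2-J^2}\le\frac{CJ^2}{|w|}.
\]
Consequently, $\|\chi-\cos\|_{L^2(\R)}\le CJ$. This difference is even, real on $\R$, and of exponential type at most one. By the Paley--Wiener theorem, $\chi=\chi_k$ for a real $k\in L^2(0,1)$ with $\|k\|\le CJ$.

It remains to truncate $k$. On the closed set $\mathcal G=\{\operatorname{Re}w^2\le\alpha\}$, the function $\chi_k$ has no zeros. As $|w|\to\infty$ in $\mathcal G$, we have $|\operatorname{Im}w|\to\infty$, and hence $|\chi_k(w)|/\cosh(\operatorname{Im}w)\to1$. Thus $|\chi_k|\ge c\cosh(\operatorname{Im}w)$ on $\mathcal G$ for some $c>0$. Moreover,
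\[
|\chi_{\Pi_Nk}(w)-\chi_k(w)|\le\|k-\Pi_Nk\|\cosh(\operatorname{Im}w).
\]
For large $N$, the function $\chi_{\Pi_Nk}$ therefore has no zeros in $\mathcal G$. By \eqref{eq:chi}, the corresponding $K$ is strictly feasible, and $|K|\le CJ$.

\medskip\noindent\textbf{Step 3 (Nonlinear policies).}
In case (a), differentiating the flow at the origin shows that $K=D\pi(0)$ is feasible, and $|K|\le L$.

In case (b), put $c=PB\ne0$ and $Q(Z)=Z^\top P(\alpha-\Lambda)Z$. By homogeneity, $Q(Z)\le L|c^\top Z||Z|$ for all $Z$. In particular, $Q\le0$ on $c^\perp$. On the hyperplane $c^\top Z=1$, the function $Q$ is therefore concave, and it lies below the convex function $L|Z|$. The separation theorem provides $l\in\R^N$ with
\[
Q(Z)\le l^\top Z\le L|Z|\qquad\text{whenever }c^\top Z=1 .
\]
The second inequality extends to the half-space $c^\top Z\ge0$. If $c^\top l\ge0$, it gives $|l|\le L$. Otherwise, replace $l$ by its projection onto $c^\perp$. That projection has norm at most $L$, and the replacement only increases $l^\top Z$ on the hyperplane.

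In both cases, homogeneity gives $Q(Z)\le(c^\top Z)(l^\top Z)$ for all $Z$. The gain $K=-l^\top$ thus satisfies the Lyapunov inequality in (b). It is feasible, and $|K|\le L$.
\end{proof}

\section{Results for Unit Diffusion}\label{sec:results}

Let $p\equiv1$, as in the numerical study of \citet{biazetto}. For $\sigma=w^2$, the separated solution is $\cos(wx)$, so
\[
g(w^2)^{-2}=\frac{\|\cos(w\,\cdot)\|^2}{\cos^2w}=\frac12\Big(1+\tan^2w+\frac{\tan w}{w}\Big).
\]
Taking $w=3$ gives $g(9)>1.43$. For $w\ge2.7$, the right-hand side is at least $\frac12(1-1/(4w^2))$, so $g<1.44$. On $(\pi/2,2.7]$, the function $w|\tan w|$ is decreasing and exceeds one, so $g\le\sqrt2$. Hence
\[
1.43<L_\star<1.44 .
\]
For $n\ge2$, the estimate \eqref{eq:twomode} and concavity give
\[
\max_{[\lambda_n,\lambda_{n+1}]}g_n\le\frac{\sqrt2\,\pi}{\big((1-\frac1{2n})^{2/3}+(1+\frac1{2n})^{2/3}\big)^{3/2}}
\le\frac{\sqrt2\,\pi}{\big((\frac34)^{2/3}+(\frac54)^{2/3}\big)^{3/2}}<1.59 .
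\]
Since $g_1=g$, we obtain $L_s<1.6$. Table~\ref{tab} summarizes the three theorems for this plant.

\begin{table}[ht]
\centering
\caption{Gain needed for decay rate $\delta\ge0$, with $p\equiv1$ and $\alpha=q_c+\delta$.}\label{tab}
\smallskip
\begin{tabular}{ll}
\hline
Class of control laws & Gain\\
\hline
Any law, when $q_c\ge9$ & $1.43$ is not enough to stabilize\\
Linear time-varying & $1.44$ suffices, with one law for all $\alpha$\\
Static ReLU network & $1.6$ suffices for each $\alpha$\\
Static modal: linear, $C^1$, or quadratically certified & exact order $\sqrt\alpha$ as $\alpha\to\infty$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For the Dirichlet-controlled plants considered here, the gain needed for stabilization stays bounded as the reaction coefficient and the decay rate grow. Its critical value is the resolvent quantity $L_\star$. In one dimension, static ReLU networks also achieve a bounded gain. For unit diffusion, smooth or quadratically certified modal policies cannot do so, although they need only a gain of order $\sqrt{q_c+\delta}$.

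Several questions remain open. The best constant for continuous static feedback lies in $[L_\star,L_s]$, and we have not determined it. We give no bound on the number of modes, the network size, the Lipschitz constant of the network, or the sensitivity to measurement noise. It would also be useful to know the optimal trade-off between gain and overshoot, and to find tractable certificates that can recognize low-gain nonlinear policies.

\appendix
\section{Well-posedness of the closed-loop system}

\begin{lemma}\label{lem:wp}
Let Assumption~\ref{ass} hold, and let $q_c=0$.
\begin{enumerate}
\item[(a)] Every $z_0\in\mathcal H$ and every locally bounded input define a unique mild solution in $C([0,\infty);\mathcal H)$. The same holds under a feedback $u=\kappa(t,Z)$ that is piecewise continuous in $t$, uniformly Lipschitz in $Z\in\R^N$, and zero at $Z=0$.
\item[(b)] For every $L$ there is $\omega>0$ such that all $L$-admissible trajectories satisfy $\|z(t)\|\le2e^{\omega t}\|z(0)\|$.
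\item[(c)] If $\lambda_{N+1}>\alpha$, there is $C$ such that $|u(t)|\le c\,e^{-\alpha t}$ implies
\[
\|(I-\Pi_N)z(t)\|\le(\|z(0)\|+Cc)\,e^{-\alpha t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K(t)=\A e^{-t\A}\mathcal D$. By Assumption~\ref{ass}(a), $\|\mathcal K(t)\|\le Ct^{\vartheta-1}$. The solution of \eqref{eq:modes} is
\[
z(t)=e^{-t\A}z_0+\int_0^t\mathcal K(t-\tau)u(\tau)\,d\tau ,
\]
and it is continuous because the kernel is locally integrable. Under a modal feedback, $Z$ solves a Lipschitz ordinary differential equation, which determines $u$. This proves (a).

For (b), choose $\omega$ with $L\int_0^\infty e^{-\omega t}\|\mathcal K(t)\|\,dt\le1/2$. Then $S(t)=\sup_{\tau\le t}e^{-\omega\tau}\|z(\tau)\|$ satisfies $S(t)\le\|z_0\|+S(t)/2$.

For (c), we have $\|(I-\Pi_N)\mathcal K(t)\|\le e^{-\lambda_{N+1}(t-1)}\|\mathcal K(1)\|$ for $t\ge1$. We may therefore take $C=\int_0^\infty e^{\alpha t}\|(I-\Pi_N)\mathcal K(t)\|\,dt<\infty$.
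\end{proof}

\end{document}
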